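# Dimension-free Mixing and its Failure in a Latent High-dimensional Non-Gaussian Vector Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contractive Gaussian vector autoregression is geometrically α-mixing with constants that are free of its dimension. This paper asks which other innovation laws have this property. For a law with regular tails, we prove that it holds if and only if the law has finite Fisher information and a finite exponential moment. In that case the mixing coefficients decay at the Gaussian rate. Otherwise their supremum over the model equals the maximal value 1/4 at every lag, even when each series depends on at most one lagged series. We also determine how the worst-case mixing time grows with the dimension $d$. It is $\log_2\log d+O(1)$ for uniform and exponential innovations, $\log^*d+O(1)$ for chi-square innovations with four degrees of freedom, and an explicit multiple of $\log d$, to first order, for Student's $t$ innovations. The positive results rest on a new maximal correlation inequality for noisy linear images of independent random variables.

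**Keywords:** High-dimensional time series; α-mixing; Maximal correlation; Fisher information; Heavy tails.

**JEL Codes:** C32, C55

## 1 Introduction

Geometric α-mixing with constants free of the dimension underlies much of the recent theory for high-dimensional time series; see, for example, Wang and Tsay (2023) and Chang et al. (2024). The condition is usually assumed. Fan et al. (2020) are able to verify it for a latent Gaussian vector autoregressive (VAR) model, and they build their rank-based inference on Granger causality upon it. They point out that this verification, their Proposition 2.2, depends on Gaussianity. Economic shocks, however, are often skewed, bounded, or fat-tailed. This paper determines which features of the Gaussian law the proposition needs, and what happens without them.

We work with a VAR(1) model and postpone higher orders to Section 4. The *latent process* $\{\boldsymbol Z_t\}_{t\in\mathbb Z}$ and the *observable process* $\{\boldsymbol X_t\}_{t\in\mathbb Z}$ take values in $\mathbb R^d$ and satisfy

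$$\boldsymbol Z_t=\mathbf A\boldsymbol Z_{t-1}+\boldsymbol\Gamma\boldsymbol\xi_t,\qquad \boldsymbol X_t=(f_1(Z_{t,1}),\ldots,f_d(Z_{t,d}))^\top. \tag{1.1}$$

The functions $f_j$ are strictly increasing, and $\boldsymbol\xi_t$ has independent coordinates. Standard Gaussian coordinates give the model of Fan et al. (2020).

We obtain three results. First, the Gaussian mixing bound continues to hold, up to a constant, if the coordinates of $\boldsymbol\xi_t$ have finite Fisher information and their tail probabilities halve over a fixed distance. Laplace and logistic laws and finite Gaussian mixtures qualify. Second, for laws with regular tails these two conditions are necessary, and violating either one destroys uniform mixing at every lag. Uniform, exponential, log-normal, and Student's $t$ laws all fail. Third, for the uniform, Gamma, and Student families we give matching upper and lower bounds on the mixing time as a function of $d$.

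For fixed $d$, geometric mixing requires only mild conditions on the innovation density (Pham and Tran, 1985), although it can fail for discrete innovations (Andrews, 1984). Han and Wu (2019) warn that such results can mislead when $d$ grows, and show this for β-mixing. They also derive the dimension-free Gaussian α-mixing bound from the theorem of Kolmogorov and Rozanov (1960). Yin (2019) studies high-dimensional mixing through the mean square contingency. Outside the Gaussian case, the standard dimension-free bound requires mutually independent component series (Bradley, 2005, Section 5), which excludes Granger causality altogether. We know of no earlier characterization of the admissible innovation laws, and of no earlier sharp growth rates for the α-mixing time.

The closest precursor of our main inequality is Theorem 1.1 of Klartag and Ordentlich (2024). It bounds the maximal correlation between a random vector and its perturbation by Gaussian noise in terms of the vector's Poincaré constant. Our noise is not Gaussian, and our inputs may have an infinite Poincaré constant. The tail condition we use instead comes from the work of Bobkov and Götze (1999) on convex functions. The proof weights a Hoeffding decomposition in the manner of Talagrand (1994). Our counterexamples draw on four known ideas: broadcasting on trees (Evans et al., 2000), the detectability of small shifts under infinite Fisher information (Shepp, 1965), the survival of rare large inputs in additive noise (Polyanskiy and Wu, 2016), and the union of many rare events (Ben-Or and Linial, 1985).

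Section 2 states the mixing bound and its converse. Section 3 studies mixing times, Section 4 treats VAR($p$) models, and Section 5 concludes. All proofs are in the appendix.

Throughout, $|\boldsymbol v|$ is the Euclidean norm of a vector and $\|\mathbf M\|_2$ is the spectral norm of a matrix. For a random variable $Y$, $\|Y\|$ is its $L_2$ norm and $\mathrm{sd}(Y)$ its standard deviation. We write $\mathrm{TV}$ for total variation distance. The class $C_b^1$ consists of bounded functions with bounded continuous gradient, and $C_c^1$ of its compactly supported members. Finally, $\log^*d$ is the number of times the logarithm must be applied to $d$ to reach a value at most one.

## 2 Dimension-free Mixing and its Converse

### 2.1 The Model and the Mixing Coefficients

We consider the stationary solution $\boldsymbol Z_t=\sum_{j\ge0}\mathbf A^j\boldsymbol\Gamma\boldsymbol\xi_{t-j}$ of (1.1) under the following assumption.

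**Assumption M (Latent Process).** (i) The variables $\xi_{t,j}$ are independent, and $\xi_{t,j}$ has a non-degenerate law $\nu_j$ with $\int\log(1+|x|)\,d\nu_j<\infty$; (ii) $\|\boldsymbol\Gamma\|_2\|\boldsymbol\Gamma^{-1}\|_2\le C_{\boldsymbol\Gamma}$; (iii) $\|\mathbf A\|_2\le r$ for some $r\in(0,1)$.

For random elements $U$ and $V$, let

$$\alpha(U;V):=\sup_{H\in\sigma(U),\,H'\in\sigma(V)}|\mathbb P(H\cap H')-\mathbb P(H)\mathbb P(H')|,\qquad \rho(U;V):=\sup_{h,g}\mathrm{Corr}(h(U),g(V)).$$

One always has $\alpha\le\rho/4\le1/4$ (Bradley, 2005). We write $\alpha(k)$ and $\rho(k)$ for these coefficients between $\{\boldsymbol X_t\}_{t\le0}$ and $\{\boldsymbol X_t\}_{t\ge k}$. Since the $f_j$ are strictly increasing, the latent process has the same coefficients.

The Fisher information of a law $\nu$ is $\mathcal I(\nu):=\int (w')^2/w$ if $\nu$ has an absolutely continuous density $w$ on $\mathbb R$, and is infinite otherwise. Two conditions on a law $\nu$ will replace Gaussianity.

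**Assumption F (Fisher Information).** $\mathcal I(\nu)\le I<\infty$.

**Assumption T (Tails).** For some median $\mu$ of $\nu$, some $a<\infty$, and all $x\ge0$,

$$\nu(\mu+x+a,\infty)\le\tfrac12\nu(\mu+x,\infty)\quad\text{and}\quad \nu(-\infty,\mu-x-a)\le\tfrac12\nu(-\infty,\mu-x).$$

Assumption T holds for every log-concave law and every law with bounded support. The support may be disconnected, so Assumptions F and T together do not imply a Poincaré inequality. We set

$$\lambda:=a\sqrt I\quad\text{and}\quad K:=23\lambda(1+\lambda).$$

### 2.2 Mixing Bounds

For jointly Gaussian vectors, maximal correlation reduces to linear correlation. The next theorem takes the place of that fact.

**Theorem 2.1 (Maximal correlation inequality).** Let $\boldsymbol U\in\mathbb R^N$ and $\boldsymbol V\in\mathbb R^m$ have $N+m$ independent coordinates. Suppose all their laws satisfy Assumption F, and those of $\boldsymbol U$ also satisfy Assumption T. Then, for every $\mathbf B\in\mathbb R^{m\times N}$,

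$$\rho(\boldsymbol U;\mathbf B\boldsymbol U+\boldsymbol V)\le K\|\mathbf B\|_2.$$

Taking $\boldsymbol U$ to be the past innovations and $\boldsymbol V$ the current one gives the mixing bound.

**Theorem 2.2 (Dimension-free mixing).** Suppose Assumption M holds and every $\nu_j$ satisfies Assumptions F and T. Then, for all $d\ge1$ and $k\ge1$,

$$4\alpha(k)\le\rho(k)\le\frac{KC_{\boldsymbol\Gamma}}{\sqrt{1-r^2}}\,r^k.$$

The rate $r^k$ is that of Proposition 2.2 in Fan et al. (2020). No sparsity is required of $\mathbf A$ or $\boldsymbol\Gamma$.

### 2.3 A Dichotomy

Fix $r\in(0,1)$ and a finite set $\mathcal N$ of laws as in Assumption M(i). Let $\alpha^*(k,d)$ be the supremum of $\alpha(k)$ over all models of dimension at most $d$ in which $\boldsymbol\Gamma$ is the identity, $\|\mathbf A\|_2\le r$, and every $\nu_j$ belongs to $\mathcal N$. Put $\alpha^*(k):=\sup_d\alpha^*(k,d)$.

**Theorem 2.3 (Failure at every lag).** Suppose some $\nu\in\mathcal N$ meets one of the following conditions:

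1. $\mathcal I(\nu)=\infty$;
2. $\int e^{\theta|x|}d\nu=\infty$ for all $\theta>0$;
3. $\nu$ violates Assumption T for every $a$, and $\mathcal N$ contains a law with bounded support.

Then $\alpha^*(k)=1/4$ for all $k\ge1$. This remains true if $\mathbf A$ is required to have at most one nonzero entry in each row.

The theorem holds however small $r$ is. Its matrices lie in the class $\mathcal M(1,r)$ of Fan et al. (2020), so their sparsity constraint does not help.

Say that $\nu$ has *regular tails* if, for both $\nu$ and its reflection, either the support is bounded above or $\nu(x+1,\infty)/\nu(x,\infty)$ converges as $x\to\infty$. All the parametric families named in this paper have regular tails.

**Corollary 2.1 (Dichotomy).** Suppose that every law in $\mathcal N$ has regular tails, or that some law in $\mathcal N$ has bounded support.

(a) If every law in $\mathcal N$ satisfies Assumptions F and T for some $I$ and $a$, then $\alpha^*(k)\le Cr^k$ for some constant $C$ and all $k$.

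(b) Otherwise, $\alpha^*(k)=1/4$ for all $k$.

For a law with regular tails, Assumption T holds for some $a$ if and only if $\int e^{\theta|x|}d\nu<\infty$ for some $\theta>0$.

The same alternative decides whether time averages of cross-sectional statistics obey a law of large numbers uniformly in the dimension.

**Corollary 2.2 (Time averages).** In case (a), there is a constant $C$ such that, in every model of the class and for every square-integrable $h$,

$$\mathrm{Var}\Big\{\frac1n\sum_{t=1}^nh(\boldsymbol X_t)\Big\}\le\frac Cn\mathrm{Var}\{h(\boldsymbol X_1)\}.$$

In case (b), for every $n$ and $\eta>0$ there are a model in the class and a function $h:\mathbb R^d\to\{0,1\}$ with

$$|\mathbb Eh(\boldsymbol X_1)-1/2|\le\eta\quad\text{and}\quad\mathbb P\{h(\boldsymbol X_1)=\cdots=h(\boldsymbol X_n)\}\ge1-\eta.$$

## 3 Growth of the Mixing Time

This section quantifies case (b). We take $\mathcal N=\{\nu\}$ and define the worst-case mixing time

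$$\tau(d):=\min\{k\ge1:\alpha^*(k,d)\le1/8\}.$$

It is unaffected by the location and scale of $\nu$.

### 3.1 A Recursion for Fisher Information

When $\mathcal I(\nu)=\infty$, the current state can carry infinite Fisher information about its predecessor. We therefore blur the last observation slightly and follow the information backward in time. For $J>0$ and $\xi\sim\nu$, let $\Phi(J)$ be the smallest constant such that

$$\{\mathbb E\psi'(\xi)\}^2\le\Phi(J)\big[\mathrm{Var}\,\psi(\xi)+J^{-1}\mathbb E\{\psi'(\xi)^2\}\big]\quad\text{for all }\psi\in C_b^1. \tag{3.1}$$

Then $0<\Phi(J)\le J$.

**Proposition 3.1.** Suppose $\nu$ satisfies the Poincaré inequality $\mathrm{Var}\,\psi(\xi)\le C_P\mathbb E\{\psi'(\xi)^2\}$ for all $\psi\in C_b^1$. Choose any $J_0>0$ and let $J_{j+1}:=r^2\Phi(J_j)$. Then

$$\alpha^*(k,d)\le3d\cdot\mathrm{TV}\big(\nu,\,\nu*N(0,J_0^{-1})\big)+\sqrt{\frac{C_PJ_k}{1-r^2}}.$$

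For the uniform and Gamma laws, the first term is small once $J_0$ is polynomial in $d$. The mixing time is then at most the number of iterations needed to bring $J_0$ down to a small constant. The next theorem shows that this count is exact up to an additive constant.

### 3.2 Sharp Rates

**Theorem 3.1 (Mixing times).** The following hold as $d\to\infty$, with implied constants depending only on $\nu$ and $r$.

(i) If $\nu$ is uniform on an interval, then $\tau(d)=\log_2\log d+O(1)$.

(ii) If $\nu$ is a Gamma law with shape $\gamma$, then

$$\tau(d)=\begin{cases}\dfrac{\log\log d}{\log\{2/(2-\gamma)\}}+O(1),&0<\gamma<2,\\[2mm] \log^*d+O(1),&\gamma=2,\\[1mm] O(1),&\gamma>2.\end{cases}$$

(iii) If $\nu$ is Student's $t$ law with $\beta>0$ degrees of freedom, then

$$\tau(d)=\frac{\log d}{\beta\log(1/r)}+O(\log\log d).$$

**Remark 3.2.** The two causes of failure behave differently. With heavy tails, a stronger contraction shortens the mixing time proportionally. With a rough density, the leading term does not depend on $r$ at all. The chi-square family alone shows three regimes. Its mixing time is of order $\log\log d$ with one, two, or three degrees of freedom, of order $\log^*d$ with four, and bounded with five or more.

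## 4 Mixing in Latent VAR(p) Model

Now let the latent process be the causal stationary solution of

$$\boldsymbol Z_t=\mathbf A_1\boldsymbol Z_{t-1}+\cdots+\mathbf A_p\boldsymbol Z_{t-p}+\boldsymbol\Gamma\boldsymbol\xi_t.$$

**Assumption M-p.** Assumptions M(i) and M(ii) hold, and $\sum_{i=1}^p\|\mathbf A_i\|_2\le r<1$.

**Theorem 4.1.** Suppose Assumption M-p holds and every $\nu_j$ satisfies Assumptions F and T. Then, for all $d,p,k\ge1$,

$$4\alpha(k)\le\rho(k)\le KC_{\boldsymbol\Gamma}\frac{1+r}{1-r}\,r^{\lceil k/p\rceil}.$$

This extends Theorem 5.1 of Fan et al. (2020) beyond Gaussian innovations and makes its dependence on $p$ explicit. Because the class contains the VAR(1) models, the dichotomy of Corollary 2.1 holds for each $p$, with $r^{\lceil k/p\rceil}$ in place of $r^k$.

## 5 Concluding Remarks

For innovations with regular tails, dimension-free mixing of contractive VAR models is equivalent to finite Fisher information together with an exponential moment. Neither boundedness nor smoothness of the innovations is enough by itself.

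The results have three limits. First, for a single law with irregular tails and finite Fisher information, we show that Assumption T is sufficient and an exponential moment is necessary, but we do not close the gap between them. Second, the negative results are worst-case statements about the whole vector, and a particular model or a fixed pair of coordinates may mix faster. Third, the estimator of Fan et al. (2020) also uses the Gaussian formula linking Kendall's tau to correlation, so its consistency under other innovations is a separate question.

## A Proofs

### A.1 Proofs in Section 2

#### A.1.1 Notation and elementary facts

We use the following standard properties.

- The coefficient $\rho(\boldsymbol U;\boldsymbol Y)$ is the supremum of $\mathrm{sd}(\mathbb E[g(\boldsymbol Y)\mid\boldsymbol U])/\mathrm{sd}(g(\boldsymbol Y))$. By density, it suffices to take $g\in C_b^1$.
- It is unchanged if $\boldsymbol Y$ is augmented by variables independent of $(\boldsymbol U,\boldsymbol Y)$. It is continuous along increasing σ-fields.
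- The coefficient $\alpha(\boldsymbol U;\boldsymbol Y)$ changes by at most $3\epsilon$ if the joint law changes by $\epsilon$ in total variation.
- In the VAR(1) model, $\alpha(k)=\alpha(\boldsymbol Z_0;\boldsymbol Z_k)$ by the Markov property.

For $H\in\sigma(\boldsymbol Z_0)$ and $H'\in\sigma(\boldsymbol Z_k)$, comparing $\mathrm{Cov}(\mathbb 1_H,\mathbb 1_{H'})$ with $\mathrm{Var}(\mathbb 1_H)$ gives

$$\alpha(k)\ge\mathbb P(H)\{1-\mathbb P(H)\}-\mathbb P(H\triangle H'). \tag{A.1}$$

Suppose $\xi$ has density $w$ and satisfies Assumption F. Its score $s=-w'/w$ obeys $\mathbb Es(\xi)=0$, $\mathbb Es(\xi)^2\le I$, and $\mathbb E\psi'(\xi)=\mathbb E[s(\xi)\psi(\xi)]$ for $\psi\in C_b^1$. Moreover, $\sqrt w$ is locally absolutely continuous with $\int\{(\sqrt w)'\}^2\le I/4$. Scores of independent coordinates are orthogonal. Hence, for $\boldsymbol V$ as in Theorem 2.1 and $g\in C_b^1$, Bessel's inequality gives

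$$|\mathbb E\nabla g(\boldsymbol V)|^2\le I\,\mathrm{Var}\,g(\boldsymbol V). \tag{A.2}$$

All lower bounds use *forest models*. The coordinates are the nodes of a finite rooted forest. A root has $Z_{t,v}=\xi_{t,v}$. Any other node, with parent $v^-$ and weight $c_v$, has $Z_{t,v}=c_vZ_{t-1,v^-}+\xi_{t,v}$. The squared weights of the children of each node sum to at most $r^2$. Thus $\mathbf A$ has at most one nonzero entry per row, $\mathbf A^\top\mathbf A$ is diagonal, and $\|\mathbf A\|_2\le r$.

For a node $v$ at level $j$, the roots being at level 0, write $Y_v:=Z_{j,v}$ and $\xi_v:=\xi_{j,v}$. Then

$$Y_v=c_vY_{v^-}+\xi_v.$$

The level-0 values are functions of $\boldsymbol Z_0$, and the level-$k$ values are functions of $\boldsymbol Z_k$.

A *broom* is a root with $m$ disjoint paths of length $k$ attached. On each path the first weight is $r/\sqrt m$ and the others are $r$. If $Y$ is the root value, the level-$k$ values are

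$$r^kY/\sqrt m+W_l,\qquad l=1,\ldots,m. \tag{A.3}$$

When the non-root innovations share one law, the $W_l$ are i.i.d., independent of $Y$, and distributed as $\sum_{j=0}^{k-1}r^j\xi_j$ with $\xi_j$ i.i.d. from that law.

#### A.1.2 Proof of Theorem 2.1

Fix $g\in C_b^1$. Let $G:=g(\mathbf B\boldsymbol U+\boldsymbol V)$ and $F(\boldsymbol U):=\mathbb E[G\mid\boldsymbol U]$. Step 1 splits $\mathrm{Var}\,F$ among the coordinates of $\boldsymbol U$. Step 2 bounds each share by Lemma A.2 in Section A.1.6, and Step 3 adds the bounds.

**Step 1.** Let $\mathbb E_i$ integrate out $U_i$, and let $\mathbb E_{\boldsymbol V}$ integrate out $\boldsymbol V$. For $S\subset\{1,\ldots,N\}$, put

$$G_S:=\prod_{j\in S}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin S}\mathbb E_j\,G,\qquad F_S:=\mathbb E_{\boldsymbol V}G_S.$$

These are orthogonal decompositions of $G$ and $F$. Define

$$\mathcal T_i:=\sum_{S\not\ni i}(1+|S|)^{-1/2}\prod_{j\in S}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin S\cup\{i\}}\mathbb E_j.$$

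This operator is an $L_2$ contraction acting only on $\boldsymbol U_{-i}:=(U_j)_{j\ne i}$. It commutes with $\mathbb E_i$, with $\mathbb E_{\boldsymbol V}$, and with the derivative $\partial_i$ in $U_i$. We have $(\mathrm{Id}-\mathbb E_i)\mathcal T_iG=\sum_{S\ni i}|S|^{-1/2}G_S$, and likewise for $F$. Therefore

$$\sum_i\|(\mathrm{Id}-\mathbb E_i)\mathcal T_iF\|^2=\mathrm{Var}\,F,\qquad\sum_i\|(\mathrm{Id}-\mathbb E_i)\mathcal T_iG\|^2=\sum_{S\ne\emptyset}\|G_S\|^2\le\mathrm{Var}\,G. \tag{A.4}$$

**Step 2.** Let $\boldsymbol b_i$ be the $i$-th column of $\mathbf B$. The operator $\mathcal T_i$ is a finite linear combination of integrations over coordinates of $\boldsymbol U_{-i}$. So, for fixed $\boldsymbol U_{-i}$, the variable $\mathcal T_iG$ is a $C_b^1$ function of $\boldsymbol b_iU_i+\boldsymbol V$. Lemma A.2, applied conditionally on $\boldsymbol U_{-i}$, yields

$$\big[\mathbb E_i\{(\mathrm{Id}-\mathbb E_i)\mathcal T_iF\}^2\big]^{1/2}\le7a|\mathbb E_i\mathcal T_i\partial_iF|+16\lambda(1+\lambda)|\boldsymbol b_i|\big[\mathbb E_i\mathbb E_{\boldsymbol V}\{(\mathrm{Id}-\mathbb E_i)\mathcal T_iG\}^2\big]^{1/2}.$$

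**Step 3.** Apply the norm $\{\sum_i\mathbb E(\cdot)^2\}^{1/2}$ to both sides. By (A.4), the contraction property, and $|\boldsymbol b_i|\le\|\mathbf B\|_2$,

$$\mathrm{sd}(F)\le7a\big(\mathbb E|\nabla F|^2\big)^{1/2}+16\lambda(1+\lambda)\|\mathbf B\|_2\,\mathrm{sd}(G).$$

Since $\nabla F(\boldsymbol u)=\mathbf B^\top\mathbb E\nabla g(\mathbf B\boldsymbol u+\boldsymbol V)$, inequality (A.2) gives $\mathbb E|\nabla F|^2\le I\|\mathbf B\|_2^2\mathrm{Var}\,G$. Hence $\mathrm{sd}(F)\le K\|\mathbf B\|_2\,\mathrm{sd}(G)$. □

#### A.1.3 Proof of Theorem 2.2

Let $\boldsymbol U$ stack $\boldsymbol\xi_0,\ldots,\boldsymbol\xi_{-N}$, and let $\boldsymbol V:=\boldsymbol\xi_k$. Let $\mathbf B$ be the block row $(\boldsymbol\Gamma^{-1}\mathbf A^{k+j}\boldsymbol\Gamma)_{j=0}^N$. Then

$$\|\mathbf B\|_2^2\le C_{\boldsymbol\Gamma}^2\sum_{j\ge0}r^{2(k+j)}=\frac{C_{\boldsymbol\Gamma}^2r^{2k}}{1-r^2}.$$

The future $\{\boldsymbol Z_t\}_{t\ge k}$ is a function of $\mathbf B\boldsymbol U+\boldsymbol V$ and the remaining innovations, and those are independent of $(\boldsymbol U,\boldsymbol V)$. Theorem 2.1 gives $\rho(\boldsymbol U;\{\boldsymbol Z_t\}_{t\ge k})\le K\|\mathbf B\|_2$. Letting $N\to\infty$ finishes the proof. □

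#### A.1.4 Proof of Theorem 2.3

Fix $k$. By (A.1), it suffices to find forest models with a level-0 event $H$ and a level-$k$ event $H'$ such that $\mathbb P(H)\to1/2$ and $\mathbb P(H\triangle H')\to0$. In Steps 1 and 3, all innovations have law $\nu$.

**Step 1 (condition 1).** Choose a Borel set $D_0$ with $0<\nu(D_0)<1$. Take $N$ roots, and let $H$ be the event that more than $N\nu(D_0)$ of their values lie in $D_0$. Then $\mathbb P(H)\to1/2$ as $N\to\infty$. Fix $N$. It remains to show that any event at the last level of a forest can be approximated arbitrarily well by an event at one added level, since we can then repeat this $k$ times.

Let the event be $\{\boldsymbol Y\in D\}$, where $\boldsymbol Y$ collects the values at the last level. The Borel sets whose boundary is null for $\boldsymbol Y$ form an algebra that generates the Borel σ-field. We may therefore assume $\mathbb P(\boldsymbol Y\in\partial D)=0$.

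By Huber (1981, Chapter 4, Theorem 4.2), every law $\nu$ satisfies

$$\mathcal I(\nu)=\sup\Big\{\frac{(\int\psi'd\nu)^2}{\int\psi^2d\nu}:\psi\in C_c^1,\ \int\psi^2d\nu>0\Big\}.$$

Hence $\mathrm{Var}\,\psi(\xi)/\{\mathbb E\psi'(\xi)\}^2$ can be made arbitrarily small. Attach $m$ children of weight $r/\sqrt m$ to each node of the last level. Estimate the value of each such node from its children by the statistic of Lemma A.3, with $c=r$. Choosing first $\psi$ and then $m$, we obtain estimates $\widehat{\boldsymbol Y}$ converging to $\boldsymbol Y$ in probability. It follows that $\mathbb P(\{\boldsymbol Y\in D\}\triangle\{\widehat{\boldsymbol Y}\in D\})\to0$.

**Step 2 (from rare events to balanced events).** Suppose that for every $\eta\in(0,1)$ there is a tree with a root event $H_0$ and a level-$k$ event $H_0'$ such that

$$0<\pi:=\mathbb P(H_0)\le\eta\quad\text{and}\quad\mathbb P(H_0\triangle H_0')\le\eta\pi. \tag{A.5}$$

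Take $\lceil\pi^{-1}\log2\rceil$ independent copies of the tree. Let $H$ and $H'$ be the unions of the copies of $H_0$ and $H_0'$. Then $\mathbb P(H\triangle H')\le2\eta$, and $\mathbb P(H)\to1/2$ as $\eta\to0$. Steps 3 and 4 verify (A.5).

**Step 3 (condition 2).** After a reflection, we may assume $\mathbb Ee^{\theta Y}=\infty$ for all $\theta>0$, where $Y\sim\nu$. Consider a broom. There is $\psi\in C_c^1$ with $\mathbb E\psi'(W_1)\ne0$, because no probability measure has zero distributional derivative. By (A.3) and Lemma A.3, there is a level-$k$ statistic $T_m$ whose law given $Y=y$ converges to $N(y,\sigma^2)$. Here $\sigma\ge0$ does not depend on $y$.

Let $\zeta$ be the absolute value of an independent $N(0,\sigma^2)$ variable. For every $u$, the portmanteau theorem and Fatou's lemma give

$$\limsup_{m\to\infty}\mathbb P(\{Y>u\}\triangle\{T_m>u\})\le\mathbb P(|Y-u|\le\zeta).$$

Choose $u_0$ with $\mathbb P(Y>u_0)\le\eta$. To get (A.5), it suffices to find $u\ge u_0$ with $\mathbb P(|Y-u|\le\zeta)<\eta\,\mathbb P(Y>u)$.

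Suppose there is no such $u$. Put $M_R:=\int_{u_0}^Re^{\theta u}\mathbb P(Y>u)\,du$ and $c_\theta:=\mathbb E[2\zeta e^{\theta\zeta}]$. By Fubini's theorem,

$$\eta M_R\le\mathbb E\int_{u_0}^Re^{\theta u}\mathbb 1(|Y-u|\le\zeta)\,du\le c_\theta\,\mathbb Ee^{\theta\min(Y,R)}\le c_\theta(e^{\theta u_0}+\theta M_R).$$

For small $\theta$ we have $\theta c_\theta<\eta$, so $M_R$ stays bounded as $R\to\infty$. This contradicts $\mathbb Ee^{\theta Y}=\infty$.

**Step 4 (condition 3).** Take a broom with $m=1$. Give the root the law $\nu$ and all other nodes the bounded law. By (A.3), a multiple $T$ of the level-$k$ value satisfies $|T-Y|<L$ for some constant $L$.

Fix a median $\mu$ of $\nu$. After a reflection, for every $a$ there is $x\ge\mu$ with $\nu(x+a,\infty)>\frac12\nu(x,\infty)$. Equivalently, $\nu(x,x+a]<\nu(x+a,\infty)$. Take $a=4nL$ and cut $(x+a/2,x+a]$ into $n$ intervals of length $2L$. One of them has mass at most $\nu(x+a,\infty)/n$. Let $u$ be its midpoint. Then

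$$\mathbb P(\{Y>u\}\triangle\{T>u\})\le\mathbb P(Y>u)/n\quad\text{and}\quad0<\mathbb P(Y>u)\le\nu(\mu+2nL,\infty).$$

For large $n$, this gives (A.5). □

#### A.1.5 Proofs of Corollaries 2.1 and 2.2

Corollary 2.1 follows from Theorems 2.2 and 2.3 once its last sentence is proved. Assumption T clearly implies an exponential moment. Conversely, let $\nu$ have regular tails and an exponential moment. If the support is unbounded above, the limit of $\nu(x+1,\infty)/\nu(x,\infty)$ must be less than one. So, whether or not the support is bounded, there are $x_0\ge\mu$ and $a_0$ with $\nu(x+a_0,\infty)\le\frac12\nu(x,\infty)$ for all $x\ge x_0$. The first inequality of Assumption T then holds with $a=a_0+x_0-\mu$. The second is symmetric.

Part (a) of Corollary 2.2 follows by summing the bounds on $\rho(k)$ in Theorem 2.2.

For part (b), take a forest of depth $k$ from Section A.1.4 with $\mathbb P(H)\in[1/3,2/3]$ and $\mathbb P(H\triangle H')\le\epsilon$. Let $B_t$ be the indicator of $H$ evaluated at the roots at time $t$. These variables are i.i.d. A function of $\boldsymbol Z_{t-j+k}$ predicts $B_{t-j}$ with error probability at most $\epsilon$. For $0\le j\le k$, the Markov property shows that some function of $\boldsymbol Z_t$, and hence of $\boldsymbol X_t$, does at least as well.

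Let $h(\boldsymbol X_t)$ indicate that these $k+1$ predictions sum to more than $(k+1)\mathbb P(H)$. With probability at least $1-n(k+1)\epsilon$, all predictions at times $1,\ldots,n$ are correct. The sum $\sum_{j=0}^kB_{t-j}$ changes by at most $n$ over those times. By the Berry–Esseen theorem, at $t=1$ it exceeds its mean with probability $1/2+O(k^{-1/2})$, and it lies within $n$ of its mean with probability $O(nk^{-1/2})$. Choose $k$ large and then $\epsilon$ small. □

#### A.1.6 Technical lemmas used in Section 2

**Lemma A.1.** Let $U$ have a continuous law $\nu$ satisfying Assumption T. There is a Markov kernel $\Pi$ that moves each point by at most $2a$ and satisfies, for all $\varphi\in L_2(\nu)$,

$$\|\Pi\varphi(U)\|\le\sqrt{3/2}\,\|\varphi(U)\|\quad\text{and}\quad\mathrm{sd}(\varphi(U))\le\tfrac72\|\varphi(U)-\Pi\varphi(U)\|.$$

In particular, $\mathrm{sd}(U)\le7a$.

*Proof.* Starting at the median and moving right, choose consecutive intervals $Q_1,Q_2,\ldots$ of length at most $a$ with $\nu(Q_j)=2^{-j-1}$. Continuity and Assumption T make this possible. Choose $Q_{-1},Q_{-2},\ldots$ in the same way on the left. These intervals carry all the mass of $\nu$.

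From a point of $Q:=Q_{-1}\cup Q_1$, let $\Pi$ draw from $\nu(\cdot\mid Q)$. From a point of $Q_{\pm j}$ with $j\ge2$, let it draw from $\nu(\cdot\mid Q_{\pm(j-1)})$. Other points stay fixed. Jensen's inequality gives

$$\|\Pi\varphi(U)\|^2\le\nu(Q)\,\mathbb E[\varphi(U)\mid U\in Q]^2+\tfrac12\|\varphi(U)\|^2,$$

which proves the first bound. For the second, subtract a constant so that $\mathbb E[\varphi(U)\mid U\in Q]=0$. Then $\|\varphi(U)\|\le\|\varphi(U)-\Pi\varphi(U)\|+2^{-1/2}\|\varphi(U)\|$, and $(1-2^{-1/2})^{-1}<7/2$. The last claim is the case $\varphi(x)=x$, which lies in $L_2(\nu)$ by Assumption T. □

**Lemma A.2.** Let $U$ be a scalar variable satisfying Assumptions F and T. Let $\boldsymbol V$ be as in Theorem 2.1 and independent of $U$. For $\boldsymbol b\in\mathbb R^m$ and $g\in C_b^1$, put

$$F(x):=\mathbb Eg(\boldsymbol bx+\boldsymbol V)\quad\text{and}\quad\omega^2:=\mathbb E\,\mathrm{Var}\{g(\boldsymbol bU+\boldsymbol V)\mid\boldsymbol V\}.$$

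Then

$$\mathrm{sd}(F(U))\le7a|\mathbb EF'(U)|+16\lambda(1+\lambda)|\boldsymbol b|\,\omega.$$

*Proof.* Write $\partial_{\boldsymbol b}:=\boldsymbol b^\top\nabla$ and define

$$\bar g(\boldsymbol v):=\mathbb Eg(\boldsymbol bU+\boldsymbol v),\qquad\Delta(x,\boldsymbol v):=g(\boldsymbol bx+\boldsymbol v)-\bar g(\boldsymbol v),\qquad R(x):=\|\Delta(x,\boldsymbol V)\|.$$

Then $\|R(U)\|=\omega$ and $\kappa:=\mathbb EF'(U)=\mathbb E\,\partial_{\boldsymbol b}\bar g(\boldsymbol V)$. Integration by parts in $U$ gives $\partial_{\boldsymbol b}\bar g(\boldsymbol v)=\mathbb E[s(U)\Delta(U,\boldsymbol v)]$, so

$$\|\partial_{\boldsymbol b}\bar g(\boldsymbol V)\|\le\sqrt I\,\omega. \tag{A.6}$$

**Step 1.** We construct one weight that approximates all short translates of the density $w$ of $\boldsymbol V$. Fix $h>0$ and set

$$\underline w(\boldsymbol v):=\min_{0\le u\le h}w(\boldsymbol v+u\boldsymbol b),\qquad D(\boldsymbol v):=\int_0^h\big|\partial_{\boldsymbol b}\sqrt w(\boldsymbol v+u\boldsymbol b)\big|\,du.$$

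Since $w$ is a product density, the cross terms in $\int(\partial_{\boldsymbol b}\sqrt w)^2$ vanish, and this integral is at most $I|\boldsymbol b|^2/4$. Minkowski's inequality gives $\int D^2\le h^2I|\boldsymbol b|^2/4$.

The oscillation of $\sqrt w$ on the segment from $\boldsymbol v$ to $\boldsymbol v+h\boldsymbol b$ is at most $D(\boldsymbol v)$. Hence, for $u\in[0,h]$,

$$0\le w(\boldsymbol v+u\boldsymbol b)-\underline w(\boldsymbol v)\le2\sqrt{w(\boldsymbol v+u\boldsymbol b)}\,D(\boldsymbol v).$$

By the Cauchy–Schwarz inequality, every bounded measurable $\phi$ and every $u\in[0,h]$ satisfy

$$\Big|\int\phi(\boldsymbol v+u\boldsymbol b)\,\underline w(\boldsymbol v)\,d\boldsymbol v-\mathbb E\phi(\boldsymbol V)\Big|\le h\sqrt I\,|\boldsymbol b|\,\|\phi(\boldsymbol V)\|. \tag{A.7}$$

**Step 2.** Because $g$ depends on $(x,\boldsymbol v)$ only through $\boldsymbol bx+\boldsymbol v$,

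$$\Delta(x+h,\boldsymbol v)-\Delta(x,\boldsymbol v+h\boldsymbol b)=\bar g(\boldsymbol v+h\boldsymbol b)-\bar g(\boldsymbol v)=\int_0^h\partial_{\boldsymbol b}\bar g(\boldsymbol v+u\boldsymbol b)\,du.$$

Integrate the two ends of this identity against $\underline w$, and apply (A.7) to each of the three terms. Note that $\mathbb E\Delta(x+h,\boldsymbol V)-\mathbb E\Delta(x,\boldsymbol V)=F(x+h)-F(x)$. With $\varphi(x):=F(x)-\kappa x$ and (A.6), we obtain

$$|\varphi(x+h)-\varphi(x)|\le h\sqrt I\,|\boldsymbol b|\big\{R(x+h)+R(x)+h\sqrt I\,\omega\big\}.$$

This bound involves $R$ only at the two endpoints, which is why gaps in the support of $U$ do no harm.

**Step 3.** The kernel of Lemma A.1 moves points by at most $2a$. Hence $|\varphi-\Pi\varphi|\le2\lambda|\boldsymbol b|(R+\Pi R+2\lambda\omega)$, and that lemma gives

$$\mathrm{sd}(\varphi(U))\le7\lambda|\boldsymbol b|\big(1+\sqrt{3/2}+2\lambda\big)\omega\le16\lambda(1+\lambda)|\boldsymbol b|\,\omega.$$

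Finally, $\mathrm{sd}(F(U))\le|\kappa|\,\mathrm{sd}(U)+\mathrm{sd}(\varphi(U))$ and $\mathrm{sd}(U)\le7a$. □

**Lemma A.3.** Let $W,W_1,W_2,\ldots$ be i.i.d., let $c>0$, and let $\psi\in C_c^1$ satisfy $\mathbb E\psi'(W)\ne0$. For every $y\in\mathbb R$, as $m\to\infty$,

$$\frac{\sum_{l=1}^m\{\psi(cy/\sqrt m+W_l)-\mathbb E\psi(W)\}}{c\sqrt m\,\mathbb E\psi'(W)}\xrightarrow{d}N\Big(y,\ \frac{\mathrm{Var}\,\psi(W)}{c^2\{\mathbb E\psi'(W)\}^2}\Big).$$

*Proof.* For $y=0$ this is the central limit theorem. The difference between the statistics at $y$ and at $0$ has mean tending to $y$, by dominated convergence. Its variance is $O(1/m)$, because $\psi$ is Lipschitz. □

### A.2 Proofs in Section 3

#### A.2.1 Notation

Here $\boldsymbol\Gamma$ is the identity, and $c,C$ are positive constants depending only on $\nu$ and $r$. Suppose the coordinates of $\boldsymbol\xi_{-j}$ satisfy a Poincaré inequality with constant $c_j$. Apply the tensorized inequality to the partial sums of $\boldsymbol Z_0=\sum_j\mathbf A^j\boldsymbol\xi_{-j}$ and pass to the limit. This gives

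$$\mathrm{Var}\,u(\boldsymbol Z_0)\le\Big(\sum_{j\ge0}c_jr^{2j}\Big)\mathbb E|\nabla u(\boldsymbol Z_0)|^2\quad\text{for all }u\in C_b^1. \tag{A.8}$$

#### A.2.2 Proof of Proposition 3.1

Let $\widetilde{\boldsymbol Z}$ be $\boldsymbol Z_k$ plus independent $N(0,J_0^{-1})$ noise in each coordinate. The noise can be absorbed into $\boldsymbol\xi_k$. So the laws of $(\boldsymbol Z_0,\boldsymbol Z_k)$ and $(\boldsymbol Z_0,\widetilde{\boldsymbol Z})$ differ by at most $d\cdot\mathrm{TV}(\nu,\nu*N(0,J_0^{-1}))$. It remains to bound $\rho(\boldsymbol Z_0;\widetilde{\boldsymbol Z})$.

Fix $g\in C_b^1$. Let $u_j(\boldsymbol z)$ and $v_j(\boldsymbol z)$ be the conditional mean and variance of $g(\widetilde{\boldsymbol Z})$ given $\boldsymbol Z_{k-j}=\boldsymbol z$. Then $u_j\in C_b^1$, and we claim that

$$|\nabla u_j|^2\le J_jv_j\quad\text{for }0\le j\le k.$$

For $j=0$ this is (A.2) for Gaussian noise. Suppose it holds for $j$, and fix $\boldsymbol z$. Put $\boldsymbol Y:=\mathbf A\boldsymbol z+\boldsymbol\xi$ and $\psi_l(x):=\mathbb E[u_j(\boldsymbol Y)\mid\xi_l=x]$. By orthogonality and Jensen's inequality,

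$$\sum_l\mathrm{Var}\,\psi_l(\xi_l)\le\mathrm{Var}\,u_j(\boldsymbol Y),\qquad\sum_l\mathbb E\{\psi_l'(\xi_l)^2\}\le\mathbb E|\nabla u_j(\boldsymbol Y)|^2\le J_j\,\mathbb Ev_j(\boldsymbol Y).$$

Summing (3.1) over $l$ and using the law of total variance, we get

$$|\mathbb E\nabla u_j(\boldsymbol Y)|^2\le\Phi(J_j)\{\mathrm{Var}\,u_j(\boldsymbol Y)+\mathbb Ev_j(\boldsymbol Y)\}=\Phi(J_j)\,v_{j+1}(\boldsymbol z).$$

Since $\nabla u_{j+1}(\boldsymbol z)=\mathbf A^\top\mathbb E\nabla u_j(\boldsymbol Y)$, the claim follows. Now (A.8) gives $\mathrm{Var}\,u_k(\boldsymbol Z_0)\le C_PJ_k(1-r^2)^{-1}\mathrm{Var}\,g(\widetilde{\boldsymbol Z})$, as required. □

#### A.2.3 Proof of Theorem 3.1(i) and (ii)

For $\gamma>2$, the Gamma law has finite Fisher information, regular tails, and an exponential moment. Corollary 2.1 settles this case.

From now on, $\nu$ either has density $w(x)\propto x^{\gamma-1}e^{-x}$ on $(0,\infty)$ with $\gamma\le2$, or is uniform on $[0,1]$. In the uniform case we put $\gamma:=1$. For $\gamma<2$, let $q:=2/(2-\gamma)$. Step 1 proves the upper bounds, and Steps 2 and 3 prove the lower bounds.

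**Step 1.** These laws satisfy a Poincaré inequality. For $\gamma\ge1$ they are log-concave, and every log-concave law does (Bobkov, 1999). For $\gamma<1$ the hazard rate is at least one, so $\nu$ is a 1-Lipschitz image of the exponential law.

The laws are also unimodal. A shift by $h$ therefore moves $\nu$ by at most $\sup_x\nu[x,x+|h|]\le C|h|^{\min(\gamma,1)}$ in total variation. Taking $J_0=Cd^{2/\min(\gamma,1)}$ with $C$ large makes the first term in Proposition 3.1 at most $1/16$.

To bound $\Phi$, let $J\ge16$ and $\delta:=J^{-1/2}$. Let $\chi$ vanish within distance $\delta$ of the finite endpoints of the support, equal one beyond distance $2\delta$, and be linear in between. Integration by parts gives

$$\mathbb E\psi'(\xi)=\int(1-\chi)\psi'w-\int\{\psi-\mathbb E\psi(\xi)\}(\chi w)'.$$

By the Cauchy–Schwarz inequality,

$$\Phi(J)\le J\int(1-\chi)^2w+\int\frac{\{(\chi w)'\}^2}{w}\le C\delta^{\gamma-2}+C\int_\delta^\infty(1+x^{-2})x^{\gamma-1}e^{-x}dx.$$

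Together with $\Phi(J)\le J$, this shows that for all $J>0$,

$$\Phi(J)\le C\max(J,1)^{1/q}\quad(\gamma<2),\qquad\Phi(J)\le C\max(\log J,1)\quad(\gamma=2).$$

If $\gamma<2$, iteration gives $\log J_j\le q^{-j}\log J_0+C$. So $J_j$ is bounded after $\log\log d/\log q+O(1)$ steps.

If $\gamma=2$, take $C\ge2$ in the last display, and let $x_j$ be the $j$-fold logarithm of $J_0$. By induction, $J_j\le2Cx_j$ up to and including the first index with $x_j<2C$. So $J_j$ is bounded after $\log^*d+O(1)$ steps.

In both cases $J_{j+1}\le r^2J_j$. A bounded number of further steps thus makes the second term in Proposition 3.1 at most $1/16$.

**Step 2 (lower bound for $\gamma<2$).** Let $D\ge2$ be a large constant, and define

$$m_j:=\big\lceil\exp\{D(q^j-1/2)\}\big\rceil,\qquad L_j:=\log m_j,\qquad t_j:=(L_j^2/m_j)^{1/\gamma}.$$

Then $Dq^j/2\le L_j\le Dq^j$. Take a tree of depth $k$ in which each node at level $j<k$ has $m_j$ children of weight $r/\sqrt{m_j}$. Level $j$ has $N_j\le\exp\{Dq^j/(q-1)\}$ nodes.

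We have $\nu[0,x]\ge cx^\gamma$ for $0\le x\le1$. Hence, outside an event of probability at most $\sum_jN_j\exp(-cL_j^2)$, every node at each level $j<k$ has a child whose innovation lies in $[0,t_j]$. This probability tends to zero as $D\to\infty$, uniformly in $k$.

Set $\widehat Y_v:=Y_v$ at level $k$. At level $j<k$, let $\widehat Y_v$ be $\sqrt{m_j}/r$ times the smallest estimate among the children of $v$. Innovations are nonnegative. So, on the good event, the largest error $e_j$ at level $j$ satisfies

$$e_k=0,\qquad e_j\le r^{-1}\sqrt{m_j}\,(e_{j+1}+t_j).$$

For $j\ge1$, the inequality $2r^{-1}\sqrt{m_j}\,t_j\le t_{j-1}$ is equivalent to

$$L_j/q-L_{j-1}\ge\gamma\log(2/r)+2\log(L_j/L_{j-1}).$$

The left side is at least $\gamma D/4-1$, and $L_j/L_{j-1}\le2q$. The inequality therefore holds for all $j\ge1$ once $D$ is large. Downward induction gives $e_{j+1}\le t_j$ for all $j<k$. In particular, $e_0\le2r^{-1}\sqrt{m_0}\,t_0$, which tends to zero as $D\to\infty$ because $\gamma<2$.

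Apply (A.1) to the events that the root value, and its estimate, exceed the median of $\nu$. For one fixed large $D$, we get $\alpha(k)>1/8$ for the tree of every depth $k$. That tree has at most $2N_k\le\exp(Cq^k)$ nodes. Hence $\tau(d)\ge\log\log d/\log q-O(1)$.

**Step 3 (lower bound for $\gamma=2$).** First consider one node with value $y\ge0$ and $m$ children, where $m$ is large. The children have values $Y_l=t+\xi_l$ with $t=ry/\sqrt m$. Put

$$\eta:=m^{-1/4},\qquad\psi(x):=\frac1{x+\eta},\qquad M(t):=\mathbb E\psi(t+\xi),\qquad\Lambda:=\mathbb E(\xi+\eta)^{-2}\ge c\log m.$$

On $[0,\infty)$ the function $\psi$ is $\sqrt m$-Lipschitz. Also $-M'\ge\Lambda/4$ on $[0,\eta]$, and $\mathrm{Var}\,\psi(t+\xi)\le\Lambda$.

Given estimates $\widehat Y_l\ge0$, project $m^{-1}\sum_l\psi(\widehat Y_l)$ onto $[M(\eta),M(0)]$, apply $M^{-1}$, and multiply by $\sqrt m/r$. Call the result $\widehat y\ge0$. Call the node *good* if

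$$y\le m^{1/4}\quad\text{and}\quad\sqrt m\,\Big|\frac1m\sum_l\psi(Y_l)-M(t)\Big|\le\Lambda^{3/4}.$$

At a good node, $t\le\eta$. If in addition $\max_l|\widehat Y_l-Y_l|\le1/m$, then

$$|\widehat y-y|\le\frac4{r\Lambda}(1+\Lambda^{3/4})\le C(\log m)^{-1/4}. \tag{A.9}$$

Every node value in a forest model has mean at most $2/(1-r)$. By the inequalities of Markov and Chebyshev, the node fails to be good with probability at most $C(\log m)^{-1/2}$.

Now let $m_{-1}:=D$ be large and $m_j:=\lceil\exp(m_{j-1}^5)\rceil$. Build the tree of depth $k$ as in Step 2 with these branching numbers, and estimate the nodes recursively from level $k$. Level $j$ has at most $m_{j-1}^2$ nodes. So all nodes at levels $j<k$ are good outside an event of probability at most $C\sum_{j\ge0}m_{j-1}^{-1/2}$, which tends to zero as $D\to\infty$.

At level $j$, the right side of (A.9) is at most $Cm_{j-1}^{-5/4}\le1/m_{j-1}$. Downward induction shows that the root is estimated within $1/D$. As in Step 2, a fixed large $D$ gives $\alpha(k)>1/8$ for every depth $k$. The tree has at most $m_{k-1}^6$ nodes, and $m_j^6\le\exp(m_{j-1}^6)$. Its size therefore has $\log^*$ at most $k+O(1)$. Hence $\tau(d)\ge\log^*d-O(1)$. □

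#### A.2.4 Proof of Theorem 3.1(iii)

Student's $t$ law has finite Fisher information, a symmetric unimodal density, and $\mathbb P(\xi>x)\sim cx^{-\beta}$.

**Step 1 (upper bound).** A symmetric unimodal density $w$ on $[-R,R]$ has Poincaré constant at most $R^2$. Indeed, if $X$ has density $w$, then $\mathbb P(X>|x|)\le Rw(x)$. Consequently,

$$\mathbb E\{\psi(X)-\psi(0)\}^2\le R\int_{-R}^R\psi'(x)^2\,\mathbb P(X>|x|)\,dx\le R^2\,\mathbb E\{\psi'(X)^2\}.$$

For each $j\ge0$, condition the coordinates of $\boldsymbol\xi_{-j}$ to lie in $[-Rr^{-j/2},Rr^{-j/2}]$. This changes the law of $(\boldsymbol Z_0,\boldsymbol Z_k)$ by at most $CdR^{-\beta}$ in total variation. Under the new law, (A.8) holds with constant $R^2/(1-r)$.

For $g\in C_b^1$, let $u(\boldsymbol z):=\mathbb E[g(\boldsymbol Z_k)\mid\boldsymbol Z_0=\boldsymbol z]$. Average out $\boldsymbol\xi_1,\ldots,\boldsymbol\xi_{k-1}$ and apply (A.2) to $\boldsymbol\xi_k$. This gives

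$$|\nabla u(\boldsymbol z)|^2\le\mathcal I(\nu)\,r^{2k}\,\mathrm{Var}\{g(\boldsymbol Z_k)\mid\boldsymbol Z_0=\boldsymbol z\}.$$

The maximal correlation under the new law is thus at most $CRr^k$, and

$$\alpha^*(k,d)\le CdR^{-\beta}+CRr^k.$$

Taking $R$ to be a large multiple of $d^{1/\beta}$ gives $\tau(d)\le\log d/\{\beta\log(1/r)\}+O(1)$.

**Step 2 (lower bound).** Let $N:=\lfloor d/\log^3d\rfloor$, let $m$ be the smallest odd integer above $4\log N$, and put

$$k:=\Big\lfloor\frac{\log(N^{1/\beta}/\log N)}{\log(1/r)}\Big\rfloor=\frac{\log d}{\beta\log(1/r)}-O(\log\log d).$$

Take $N$ independent brooms. They have $N(1+mk)\le d$ nodes in total when $d$ is large.

Since $\sum_{j\ge0}r^j|\xi_j|<\infty$ almost surely, there is a constant $R_0$, free of $k$, with $\mathbb P(|W_l|>R_0)\le1/10$ in (A.3). By Hoeffding's inequality, the median of $W_1,\ldots,W_m$ lies outside $[-R_0,R_0]$ with probability at most $e^{-0.32m}\le N^{-1.28}$.

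Estimate each root by $\sqrt m\,r^{-k}$ times the median of the level-$k$ values of its broom. With probability tending to one, all $N$ errors are at most $R_0\sqrt m\,r^{-k}=o(N^{1/\beta})$.

The largest root value divided by $N^{1/\beta}$ converges in distribution to a Fréchet law, which is continuous. Let $x_*$ be the median of that law. Let $H$ be the event that the largest root value exceeds $x_*N^{1/\beta}$, and let $H'$ be the same event for the largest estimate. Then $\mathbb P(H)\to1/2$ and $\mathbb P(H\triangle H')\to0$. By (A.1), $\alpha^*(k,d)\to1/4$, so $\tau(d)>k$ for all large $d$. □

### A.3 Proof in Section 4

Write $\boldsymbol Z_t=\sum_{j\ge0}\boldsymbol\Psi_j\boldsymbol\Gamma\boldsymbol\xi_{t-j}$, where

$$\sum_{j\ge0}\boldsymbol\Psi_jz^j=\sum_{n\ge0}\Big(\sum_{i=1}^p\mathbf A_iz^i\Big)^n.$$

The $n$-th summand on the right has degree at most $np$, and the spectral norms of its coefficients sum to at most $r^n$. Hence

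$$\sum_{j\ge k}\|\boldsymbol\Psi_j\|_2\le\frac{r^{\lceil k/p\rceil}}{1-r}.$$

Let $\boldsymbol U$ stack $\boldsymbol\xi_0,\ldots,\boldsymbol\xi_{-N}$, and let $\boldsymbol V$ stack $\boldsymbol\xi_k,\ldots,\boldsymbol\xi_{k+p-1}$. The stacked state $(\boldsymbol Z_k,\ldots,\boldsymbol Z_{k+p-1})$ equals

$$\mathbf L(\mathbf I_p\otimes\boldsymbol\Gamma)\boldsymbol V+\mathbf H(\mathbf I_{N+1}\otimes\boldsymbol\Gamma)\boldsymbol U+\boldsymbol W.$$

Here $\boldsymbol W$ depends only on the remaining innovations. The matrix $\mathbf L=[\boldsymbol\Psi_{i-j}]_{0\le i,j<p}$ is block lower triangular, and $\mathbf H=[\boldsymbol\Psi_{k+i+j}]_{0\le i<p,\,0\le j\le N}$.

The inverse $\mathbf L^{-1}$ has $\mathbf I_d$ on its block diagonal and $-\mathbf A_i$ on its $i$-th block subdiagonal, so $\|\mathbf L^{-1}\|_2\le1+r$. Splitting $\mathbf H$ into block antidiagonals gives $\|\mathbf H\|_2\le\sum_{j\ge k}\|\boldsymbol\Psi_j\|_2$. Therefore

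$$\mathbf B:=(\mathbf I_p\otimes\boldsymbol\Gamma^{-1})\mathbf L^{-1}\mathbf H(\mathbf I_{N+1}\otimes\boldsymbol\Gamma)\quad\text{satisfies}\quad\|\mathbf B\|_2\le C_{\boldsymbol\Gamma}\frac{1+r}{1-r}\,r^{\lceil k/p\rceil}.$$

The future $\{\boldsymbol Z_t\}_{t\ge k}$ is a function of $\mathbf B\boldsymbol U+\boldsymbol V$ and the remaining innovations. Applying Theorem 2.1 and letting $N\to\infty$, as in Section A.1.3, proves Theorem 4.1. □
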